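# A polylog(k)-competitive algorithm for the k-Server Problem with O(log k) Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-server problem, $k$ servers move in a metric space. Requests arrive one at a time, each must be visited by a server, and the cost is the total distance travelled. A barely random algorithm tosses a bounded number of coins before the first request and is deterministic afterwards.

We show that on every metric space, any fractional $k$-server algorithm can be rounded online to a uniform distribution over $k^{O(1)}$ deterministic algorithms, at a loss of $O(\log^3 k)$. Applied to the $O(\log^2 k)$-competitive algorithm of a recent OpenAI preprint, this gives an $O(\log^5 k)$-competitive algorithm that uses $O(\log k)$ random bits in total. Neither bound depends on the number of points, the aspect ratio or the number of requests. Every polylogarithmic ratio needs $\Omega(\log k)$ bits. On ultrametrics our rounding loses only a constant factor and uses fewer than $6k$ deterministic algorithms.

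**Additional Key Words and Phrases:** Online rounding, barely random algorithms, random partitions

## 1 INTRODUCTION

In the *$k$-server problem* we are given a metric space $(M,d)$ and the initial positions of $k\ge2$ servers. At time $t$ a point $r_t$ is requested, and a server has to move there before the next request is revealed. A randomized algorithm is *$c$-competitive* if, on every fixed request sequence, its expected movement is at most $c$ times the optimal movement plus a constant. Paging is the case of a uniform metric, and weighted caching is the case of a star.

Randomization lowers the competitive ratio from linear in $k$ to polylogarithmic in $k$. We ask how much randomness this takes. An algorithm has *$T$ states* if it picks one of $T$ deterministic online algorithms uniformly at random and follows it forever. When $T$ is a power of two, it uses $\log_2T$ random bits.

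Adamaszek, Czumaj, Englert, and Räcke [1] showed that $k^2$ states suffice for the optimal ratio $O(\log k)$ in generalized caching, however many pages there are. We show that a number of states polynomial in $k$ suffices for a polylogarithmic ratio in every metric space.

| Setting | Competitive ratio | Number of states |
|---|---|---|
| paging | $O(\log k)$ | $k^{O(1)}$ [8] |
| generalized caching | $O(\log k)$ | $k^2$ [1] |
| hierarchically separated trees | $O(\log^2k)$ | $O(k^2)$ [6], $\boldsymbol{O(k)}$ |
| $n$-point metrics | $O(\log^2k\log n)$ | depends on $n$ [6] |
| all metrics | $O(\log^2k)$ | unrestricted [12] |
| **all metrics** | $\boldsymbol{O(\log^5k)}$, using [12] | $\boldsymbol{k^{O(1)}}$ |

*Table 1. Competitive ratios and numbers of states. The bounds in bold are new.*

### 1.1 Related Work

Manasse, McGeoch, and Sleator [11] prove that no deterministic algorithm is better than $k$-competitive on a space with more than $k$ points. Koutsoupias and Papadimitriou [9] give an upper bound of the same order.

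Bansal et al. [2] obtain the first randomized ratio that is polylogarithmic in $k$ and the number of points $n$. Bubeck et al. [5] achieve $O(\log^2k)$ on hierarchically separated trees (HSTs), and hence $O(\log^2k\log n)$ in general. A preprint by OpenAI [12] achieves $O(\log^2k)$ on every metric space, which matches the lower bound of Bubeck, Coester, and Rabani [4].

Barely random algorithms were introduced by Reingold, Westbrook, and Sleator [13]. Komm and Královič [8] study them for paging. Cosson and Massoulié [7] show that $n^2$ states suffice for metrical task systems on $n$ points, at a loss of a factor 2.

The closest work to ours is that of Coester and Cosson [6], who round fractional $k$-server algorithms on HSTs with $O(k^2)$ states and constant loss. For a general metric they first sample a tree embedding, so that both the ratio and the number of random bits depend on $n$.

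### 1.2 Result and Techniques

Our main result is a rounding theorem. Fractional algorithms are defined in Section 2.

**Theorem 1.1.** *For every $k\geq 2$ there is a power of two $T=k^{O(1)}$ with the following property. For every metric space and every fractional $k$-server algorithm $x$ on it, there are $T$ deterministic online algorithms whose average cost on every request sequence is $O(\log^3k)$ times the cost of $x$.*

**Theorem 1.2.** *On an ultrametric, fewer than $6k$ deterministic algorithms suffice, and the loss is $O(1)$.*

The main theorem of [12] states that for every metric space and initial configuration there is an $O(\log^2k)$-competitive randomized algorithm. We use only this statement.

**Corollary 1.3** (using [12]). *Every metric space has an $O(\log^5k)$-competitive $k$-server algorithm that uses $O(\log k)$ random bits.*

With [5] in place of [12], the ratio is $O(\log^5k\log n)$ and the number of bits is the same. We have not optimized the exponent in $T$, and we make no claim about running time. Whether $O(\log k)$ bits suffice for the ratio $O(\log^2k)$ remains open.

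The number of bits has the optimal order, by a standard argument. Given $T$ deterministic algorithms, proceed in rounds $j=0,1,\dots$. In round $j$, follow each algorithm in turn for as long as its total cost is at most $2^j$. The round costs $O(T2^j)$, including the switches. So a $c$-competitive algorithm with $T$ states yields a deterministic $O(cT)$-competitive algorithm. By [11], $T=\Omega(k/c)$ on every space with more than $k$ points.

We round on a tree whose clusters evolve with the fractional solution. Such trees, and the special treatment of balls that hold most of the nearby mass, go back to Bubeck et al. [5] and Lee [10]. The rounding on the tree combines a superadditive map as in [5], hysteresis as in [6, 7], and balancing exchanges as in [1, 2]. The clusters are balls with truncated exponential radii, as in Bartal [3].

The new difficulty comes from having only finitely many trees. Each of them has cluster boundaries somewhere. The fractional solution can send mass back and forth across a boundary by arbitrarily short moves, and a fixed fraction of our algorithms then pays the full cluster diameter each time.

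We therefore modify the distance to each cluster center so that it is *exactly constant* on every small ball of constant mass. No boundary can pass through such a ball. The modification is total variation denoising [14], with weights derived from the fractional solution. Denoising is known to be an $L^1$-contraction, and a version of this property lets us pay for the movement of the boundaries. Jumps that can still cross a boundary are long enough for polynomially many trees to approximate their crossing probabilities.

## 2 THE FRACTIONAL SOLUTION

A *fractional algorithm* maintains, deterministically and online, a finitely supported measure $x_t$ of mass $k$ with $x_t(r_t)\ge1$. The measure $x_0$ is the initial configuration. Step $t$ costs the optimal transport distance between $x_{t-1}$ and $x_t$. The expected server counts of a lazy randomized algorithm form a fractional algorithm of no greater cost.

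We may assume that in step $t$ at most one unit of mass moves, and that all of it moves to $r_t$. To see this, maintain a second measure $y$. In step $t$, execute just enough of an optimal transport from $y$ to $x_t$ to obtain $y(r_t)\geq1$. This reduces the distance from $y$ to $x_t$ by its own cost, so $y$ costs no more than $x$.

We view the mass as a set $\Omega=[0,k)$ of *particles* with Lebesgue measure $|\cdot|$. Particle $a$ is at the point $p_t(a)$. In step $t$ it either stays or *jumps* to $r_t$. Put
$$\ell_t(a)=d(p_{t-1}(a),p_t(a)),\qquad c_t=\int\ell_t,\qquad \mathrm{cost}(x)=\sum_tc_t.$$
We write $x_t(u,\rho)$ for the mass of the closed ball $B(u,\rho)$.

We assume for now that $M$ is finite and that all nonzero distances exceed 12. The *scales* are $s=2,4,\dots,2^L$, where $2^L$ is at least the diameter. At scale $s$ let
$$\theta=2^{-40}k^{-6}s.$$
The *growth* at a point $u$ is $\omega_t(u)=0$ if $x_t(u,30s)<2/5$. Otherwise it is
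$$\omega_t(u)=\min\Big\{1,\ \frac{x_t(u,30s)}{x_t(u,\theta)}-1\Big\},$$
with value 1 if the denominator vanishes. Let $U_t=\int\omega_t(p_t(a))\,da$. The *budget* of step $t$ at scale $s$ is
$$\chi_t^s=\omega_t(r_t)\,c_t+\frac{U_t}{k}\,c_t+\int_{\ell_t\ge\theta}\min\{\ell_t,s\}.$$

**Lemma 2.1.** $\sum_s\chi_t^s=O(\log^2k)\,c_t$.

*Proof.* Let $h=\lceil\log_2(30s/\theta)\rceil=O(\log k)$. Fix $u$, and let $y_i=\max\{1/5,x_t(u,\theta)\}$, with $\theta$ taken at scale $2^i$. The growth at scale $2^i$ is at most $\log_2(y_{i+h}/y_i)$. Its sum over $i$ is therefore at most $h\log_2(5k)$, which bounds the first two terms.

In the last term, a jump of length $\ell$ contributes at most $2\ell$ over all scales $s\le\ell$. It contributes $\ell$ at each of $O(h)$ further scales. □

**Observation 2.2.** *Consider a measure of mass at most $2k$, and points $v_0,\dots,v_j$ with consecutive distances at most $\rho$. If every $B(v_i,\rho)$ has mass at least $1/8$, then $d(v_0,v_j)\le48k\rho$.*

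*Proof.* Otherwise, for each $i=0,\dots,16k$, one of the points has its distance from $v_0$ in $((3i-1)\rho,3i\rho]$. This gives $16k+1$ disjoint balls of mass at least $1/8$. □

## 3 THE ONLINE ALGORITHM

The algorithm first assigns the particles to clusters, and then derives server positions from the clusters.

**Definition 3.1.** *A* naming *gives each particle, at each time and each scale $s$, either a name from a fixed finite set or the symbol $\bot$, such that:*

1. *Particles with the same name are at distance at most $6s$.*
2. *At time $t\ge1$ all particles at $r_t$ share a name. At time 0 this holds at every occupied point.*

*The symbol $\bot$ is not a name. Changing the values of a set $E$ of particles at scale $s$ costs $s|E|$.*

Let $m$ be the smallest power of two with $m\ge6k$.

**Lemma 3.2.** *An online naming of cost $C$ yields $m/2$ deterministic online algorithms of average cost $O(C+\log k\cdot\mathrm{cost}(x))$.*

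**Lemma 3.3.** *There are $k^{O(1)}$ online namings of average cost $O(\log^3k)\,\mathrm{cost}(x)$. Their number is a power of two that depends only on $k$.*

These lemmas are proved in Sections 3.1 and 3.2. Together they give Theorem 1.1 for finite spaces.

Infinite spaces follow by compactness. A deterministic algorithm of the kind we construct is a function from finite request sequences to $\{1,\dots,k\}$, which says which server moves. The $T$-tuples of such functions form a compact product space. The guarantee for one request sequence is a closed condition, and any finitely many sequences lie in a finite subspace. Hence some tuple satisfies all the conditions. The same argument applies to Theorem 1.2.

### 3.1 Ensuring that Requests are Served

Consider a rooted tree with leaves at level 1, in which the edge above a node $X$ of level $i$ has length $w_X=2^i$. A *load* is a nonnegative function $z$ on the nodes that equals $k$ at the root and satisfies $z(X)\ge\sum_{Y\text{ child of }X}z(Y)$. Suppose that loads $z_0,z_1,\dots$ arrive online, with $z_0$ integral.

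*Placing tokens.* Put
$$\varphi_j(X)=\big((m+3)z_j(X)-3\big)_+.$$
Let $n_0=\varphi_0$. Let $n_j(X)$ be the member of $\{\lfloor\varphi_j(X)\rfloor,\lceil\varphi_j(X)\rceil\}$ that is closest to $n_{j-1}(X)$.

**Claim 3.4.** *We have $n_j(X)\ge\sum_{Y\text{ child of }X}n_j(Y)$ and $n_j(X)\le(m+3)z_j(X)$. The total variation of $n_j(X)$ over time is at most $m+3$ times that of $z_j(X)$.*

*Proof.* The update rule is monotone, so by induction $n_j(X)\ge n_j(Y)$ for each child $Y$. This proves the first inequality if at most one child has $\varphi_j>0$. If $b\ge2$ children do, then $\varphi_j(X)\ge\sum_Y\varphi_j(Y)+3(b-1)$. Rounding changes the difference by at most $b+1\le3(b-1)$.

The second inequality is immediate. Finally, $n_j(X)$ only moves towards $\varphi_j(X)$ and never past it. The potential $|n_j(X)-\varphi_j(X)|$ gives the last statement. □

We can therefore keep tokens on the nodes so that the subtree of $X$ holds $n_j(X)$ of them. An update sends $|n_j(X)-n_{j-1}(X)|$ tokens across the edge above $X$. Upward moves are made first, from the bottom, and downward moves afterwards, from the top.

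*Coloring tokens.* We give each token one of $m$ colors. The coloring is *balanced* if, in every subtree, the counts of any two colors differ by at most one. Initially we achieve this by coloring cyclically in depth-first order.

**Claim 3.5.** *After a token crosses the edge above $X$, balance can be restored by moving tokens a total distance of at most $8w_X$.*

*Proof.* Only $X$ can have become unbalanced. If it has, there are colors $a,b$ such that $X$ has two more tokens of color $a$ than of color $b$, and trading one for the other balances $X$.

The parent $P$ is balanced, so $b$ outnumbers $a$ in the part of its subtree outside $X$. Descend from $X$ through subtrees where $a$ outnumbers $b$, until an $a$-token is found. Descend from $P$, avoiding $X$, through subtrees where $b$ outnumbers $a$, until a $b$-token is found.

Exchange the positions of these two tokens. This balances $X$, and in every other affected subtree it interchanges the two counts. Each token travels less than $4w_X$. □

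There are $mk+3(k-1)$ tokens, so more than $m/2$ colors have exactly $k$ tokens. Fix $m/2$ such colors. Each is one of our deterministic algorithms, and its tokens stand for its servers.

A leaf of load at least 1 holds at least $m$ tokens, and hence a token of every color. Similarly, a leaf with initial load $b\geq1$ holds at least $b$ tokens of every color. The total distance travelled by all tokens is
$$O(m)\sum_j\sum_Xw_X\,|z_j(X)-z_{j-1}(X)|.\tag{1}$$

*Proof of Theorem 1.2.* Take the balls of radius $2^i$ as the nodes of level $i$, with $z_t(X)=x_t(X)$. Tree distances between leaves lie between $d$ and $4d$. Each color serves $r_t$ with a server whose token is at that leaf. A server travels no farther than its token, so (1) gives the result. □

*Proof of Lemma 3.2.* The nodes of level $i$ are the tuples of names for the scales $2^L,\dots,2^i$. The root is the empty tuple. Let $X_t$ be the set of particles whose names at time $t$ match the node $X$, and let $X_t^\circ=X_{t-1}\cap X_t$. In step $t$ we supply first the load $|X_t^\circ|$ and then the load $|X_t|$.

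A change at scale $s$ affects only nodes with $w_X\le s$. Hence
$$\sum_t\sum_Xw_X\big(|X_{t-1}\setminus X_t^\circ|+|X_t\setminus X_t^\circ|\big)\le4C.\tag{2}$$
The particles at $r_t$ form a leaf of load at least 1. Each chosen color sends to $r_t$ a server whose token is at this leaf.

Define the potential of a server as its average distance to the particles of its token's node. It is initially zero, and serving a request reduces it by exactly the cost of the move. It increases in three ways.

* *Tokens move.* We use the sets $X_{t-1}$ while tokens move up, and the sets $X_t$ while they move down. Crossing the edge above $X$ changes the potential by at most the diameter of the parent's particles, which is at most $12w_X$. By (1) and (2), the total is $O(mC)$.
* *The sets change*, from $X_{t-1}$ to $X_t^\circ$ before the jumps, and from $X_t^\circ$ to $X_t$ after them. At these moments $X$ holds at most $(m+3)|X_t^\circ|$ tokens. The potential of each changes by at most $6w_X$ times the fraction of mass removed or added. By (2), the total is $O(mC)$.
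* *Particles jump.* Let $o(X)$ count the tokens at $X$ itself, and $n(X)$ those in its subtree. The jump length of particle $a$ enters the potential with coefficient at most
$$\sum_{X:\,a\in X_t^\circ}\frac{o(X)}{|X_t^\circ|}\le(m+3)\sum_{X:\,a\in X_t^\circ,\ n(X)>0}\frac{o(X)}{n(X)}=O(m\log k).$$
The last sum is at most a harmonic number, because $n(X)$ exceeds the count of any child by at least $o(X)$.

Dividing by $m/2$ proves the lemma. □

### 3.2 Updating the Names Online

Each scale is handled separately. Fix $s$, and set
$$\lambda=4k\theta,\quad \tau=800k\lambda,\quad \rho=512k^2\tau,\quad \varepsilon=\frac{\theta}{ks},\quad N=\frac{16k}{\varepsilon},\quad \beta=\frac{\ln N}{s}.$$
Then $N=k^{O(1)}$, $\beta s=O(\log k)$, and $50k\rho\le2^{-13}s/k\le1/\beta$. We also use the truncated metric $\bar d=\min\{d,3s\}$.

#### 3.2.1 Sleeping Particles

The support of $x_t$ can be arbitrarily large, so we do not name all particles. Initially all particles are *awake*. A particle at $u$ *falls asleep* at time $t$ if $x_t(u,s/4)\le1/2$. It *wakes* at the next time at which it is at the requested point, and it does not move before that step. Exactly the sleeping particles have the value $\bot$.

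**Lemma 3.6.** *Summed over all scales, falling asleep and waking cost $O(\log^3k)\,\mathrm{cost}(x)$.*

*Proof.* We first show that waking at scale $s$ costs $O(\log k)\sum_t\chi_t^s$. A particle that wakes by a jump longer than $s/32$ is paid for by the last term of the budget.

Consider any other completed sleep, at a point $u$. Let $q=\lceil\log_2k\rceil+1$, and define
$$\psi(v)=\min\{1,(2-16d(u,v)/s)_+\},\qquad G_t=\Big(\int\psi(p_t(b))^q\,db\Big)^{1/q}.$$
When the sleep starts, $G_t\le2^{-1/q}\le1-1/(2q)$. When it ends, $G_t\ge1$. So it suffices to pay $2qs\,(G_t-G_{t-1})_+$ per unit of sleeping mass, in every step of the sleep with $G_t\ge1/2$.

Fix such a step, and write $r=r_t$ and $\mu=x_t(r,\theta)\in[1,k]$. Convexity of the $q$-norm gives
$$G_t-G_{t-1}\le\Big(\frac{\psi(r)}{G_t}\Big)^{q-1}\int_{\ell_t>0}\big(\psi(r)-\psi(p_{t-1}(b))\big)_+\,db.\tag{3}$$

We claim that the factor in front is at most $8/\mu$. If $\psi(r)\le1/4$, it is at most $2^{1-q}\le1/k$. Otherwise $\psi\ge(1-1/q)\psi(r)$ on $B(r,\theta)$, so $G_t^q\ge\mu\psi(r)^q/4$. The claim then follows from $\mu^{1/q}\le2$.

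The right side of (3) vanishes unless $d(u,r)<s/8$. The sleeping particles within this distance of $r$ have mass at most $1/2$, because the last of them to fall asleep had all the others within distance $s/4$. The integrand in (3) is at most $16\min\{\ell_t(b),s\}/s$. So the jumps of length at least $\theta$ cause a total payment of $O(q)\chi_t^s$.

A jump shorter than $\theta$ contributes to (3) only if $d(u,r)>s/32$. The sleeps under consideration at such points do not end in this step. Their mass is therefore at most
$$\min\{1/2,\ x_t(r,30s)-\mu\}\le\mu\,\omega_t(r).$$
These jumps cause a payment of $O(q)\,\omega_t(r)c_t$. With Lemma 2.1, this bounds the cost of waking.

Every sleep of a particle at a given scale, except the first, follows a waking of equal cost. For the first sleeps, split $\Omega$ into $k$ unit blocks, one for each initial server. Let $D(a)$ be the total distance travelled by $a$.

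If a particle $a$ in block $I$ falls asleep at scale $s$, then half of $I$ is farther than $s/4$ from it. Hence $s/4\le D(a)+2\int_ID$. Summing over these scales and integrating over $a$ gives at most $24\,\mathrm{cost}(x)$. □

#### 3.2.2 Flattening Distances

For a measure $x$ of mass $k$, define
$$h(u)=\sum_vx(v)(\rho-d(u,v))_+,\qquad K(u,v)=\frac1{k^2}\Big(\min\Big\{\rho-d(u,v),\ h(u)-\frac\rho8,\ h(v)-\frac\rho8\Big\}\Big)_+.$$
The kernel $K$ is symmetric, and it is $(1/k)$-Lipschitz in each argument with respect to $\bar d$. If $K(u,v)>0$, then $d(u,v)<\rho$ and $x(u,\rho)>1/8$.

Let $f$ be 1-Lipschitz with respect to $\bar d$. On the support of $x$, its *flattening* $\hat f$ is the unique minimizer $y$ of
$$\sum_ux(u)(y_u-f(u))^2+\sum_{u,v}x(u)x(v)K(u,v)|y_u-y_v|,$$
where the second sum is over ordered pairs. At any other point $u$, let $\hat f(u)$ minimize $\frac12(y-f(u))^2+\sum_vx(v)K(u,v)|y-\hat f(v)|$.

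The optimality conditions provide an antisymmetric function $\sigma:M^2\to[-1,1]$ such that $\sigma(u,v)=1$ whenever $\hat f(u)>\hat f(v)$, and
$$\hat f(u)=f(u)-\sum_vx(v)K(u,v)\sigma(u,v)\qquad\text{for all }u\in M.\tag{4}$$

**Lemma 3.7.** *We have $|\hat f-f|\le\rho$, and $\hat f$ is 2-Lipschitz with respect to $\bar d$. Moreover, $\hat f$ is constant on every ball of radius $\tau$ and mass at least $1/4$.*

*Proof.* The first statement follows from (4). Suppose that $\hat f(u)>\hat f(u')$. For every $v$, either $\sigma(u,v)=1$ or $\sigma(u',v)=-1$, so $\sigma(u,v)\ge\sigma(u',v)$. By (4) and the Lipschitz bound on $K$,
$$0<\hat f(u)-\hat f(u')\le2\bar d(u,u')-\sum_vx(v)K(u,v)\big(\sigma(u,v)-\sigma(u',v)\big).\tag{5}$$
All terms of the sum are nonnegative, which proves the second statement.

On a ball as in the third statement we have $h\ge3\rho/16$. Hence $K\ge\rho/(16k^2)=32\tau$ for all pairs in the ball. If $\hat f$ is not constant there, a threshold splits the ball into a nonempty upper part $B^+$ and a nonempty lower part $B^-$.

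Suppose that $x(B^-)\ge1/8$. Fix $u\in B^+$. In (5), keep only the terms with $v\in B^-$, replace $K$ by $32\tau$, and average over $u'\in B^-$ with weights $x(u')$. By antisymmetry the terms $\sigma(u',v)$ cancel. We obtain $0<4\tau-32\tau\,x(B^-)\le0$, a contradiction.

If instead $x(B^+)\ge1/8$, fix $u'\in B^-$, keep the terms with $v\in B^+$, and average over $u\in B^+$. □

A *move* takes particles of total mass $\alpha$ from one point $u$ to another point $r$. Put $\ell=\bar d(u,r)$. Let $\Delta(a)$ be the new flattening at the new position of $a$, minus the old flattening at its old position.

**Lemma 3.8.** *A move has the following properties.*

1. $\int|\Delta|\le4\alpha\ell$.
2. *$\Delta(a)=0$ for every particle farther than $49k\rho$ from both $u$ and $r$.*
3. *If $\ell<\theta$ and $\mu=x(r,\theta)\ge1$, then $|\Delta|\le4\alpha\ell/\mu$ for all particles.*

*Proof.* We regard $f,K,\sigma$ as functions of particles, and use primes for their values after the move. If neither $a$ nor $b$ moves, then $|K'(a,b)-K(a,b)|\le\alpha\ell/k^2$. Otherwise the difference is at most $\ell/k$. Therefore
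$$e(a):=|f'(a)-f(a)|+\int|K'(a,b)-K(a,b)|\,db$$
is at most $2\ell$ for a moving particle, and at most $2\alpha\ell/k$ for any other. In particular, $\int e\le4\alpha\ell$.

Let $E=\{\Delta>y\}$ for some $y$. If $a\in E$ and $b\notin E$, then the move increases $\hat f(a)-\hat f(b)$, so $\sigma'(a,b)\ge\sigma(a,b)$. Subtract the two instances of (4) and integrate over $E$. By antisymmetry,
$$\int_E\Delta\ \le\ \int_Ee-\int_E\int_{\Omega\setminus E}K\,(\sigma'-\sigma)\ \le\ \int_Ee.\tag{6}$$
The same holds for $-\Delta$. Taking $y=0$ proves Property 1.

For Property 2, join two points if $K$ is positive between them before or after the move. The minimization problems split over the components of this graph. By Observation 2.2, applied to $x+x'$, each component has diameter at most $48k\rho$. On a component farther than $\rho$ from $u$ and $r$, neither the masses nor the kernel change.

For Property 3, Lemma 3.7 shows that $\Delta$ is constant on the particles in $B(r,\theta)$, which include the moving ones. By Property 1, its absolute value there is at most $y=4\alpha\ell/\mu$. So $E=\{\Delta>y\}$ contains no moving particle, and $e\le2\alpha\ell/k\le y$ on $E$. By (6), $E$ has measure zero. The same holds for $-\Delta$. □

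#### 3.2.3 Choosing the Radii

There are $N$ *slots*, and slot $c$ has a radius $R_c\in[s,2s]$. In the *ideal distribution* the radii are independent, with density
$$\gamma(y)=\frac{N}{N-1}\,\beta e^{-\beta(y-s)}=\beta\Big(\Pr[R_c\ge y]+\frac1{N-1}\Big).$$
Fix an ordered list of distinct slots. For a vector $y$ indexed by the list, let $\mathrm{first}(y)$ be the first slot $c$ with $y_c\le R_c$, or $\bot$ if there is none.

**Lemma 3.9.** *Let each particle $a$ in a set $V$ have two vectors $y(a),y'(a)$, all within $1/\beta$ of one vector $w$ in the maximum norm. Under the ideal distribution,*
$$\mathbb E\,\big|\{a\in V:\mathrm{first}(y(a))\ne\mathrm{first}(y'(a))\}\big|\le23\beta\max_c\int_V|y_c-y'_c|.$$
*In particular, any two vectors satisfy $\Pr[\mathrm{first}(y)\ne\mathrm{first}(y')]\le23\beta\|y-y'\|_\infty$.*

*Proof.* Let $H_c$ be the event $R_c\ge w_c+1/\beta$. Suppose that the two values differ, and let $c$ be the earlier one. Then $R_c$ lies between $y_c(a)$ and $y_c'(a)$, and no event $H_j$ with $j$ before $c$ occurs.

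Within $1/\beta$ of $w_c$, the density is at most $e^2\beta(\Pr[H_c]+1/(N-1))$. The first bound follows from independence and
$$\sum_c\Pr[\text{no }H_j\text{ before }c]\Big(\Pr[H_c]+\frac1{N-1}\Big)\le3.$$
The second bound is a special case if $\|y-y'\|_\infty\le1/\beta$, and is trivial otherwise. □

The event $\mathrm{first}(y)\ne\mathrm{first}(y')$ is a disjoint union of at most $N$ axis-parallel boxes in the space of radii. Such boxes have VC-dimension $2N$. By the theorem of Vapnik and Chervonenkis [15], for a class of VC-dimension $D$, a sample of size polynomial in $D/\delta$ estimates the probabilities of all its members to within $\delta$, with positive probability.

Take $\delta=\varepsilon/N$. We obtain a multiset $\mathcal S$ of $k^{O(1)}$ radius vectors such that, for all lists and all $y,y'$,
$$\Pr_{\mathcal S}[\mathrm{first}(y)\ne\mathrm{first}(y')]\le\Pr_{\mathrm{ideal}}[\mathrm{first}(y)\ne\mathrm{first}(y')]+\varepsilon.\tag{7}$$
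We take $|\mathcal S|$ to be a power of two and call its members *seeds*. The same seeds, rescaled, serve all scales. Each seed defines one naming.

#### 3.2.4 Maintaining the Clusters

Time 0 is a *snapshot*. After a snapshot $t_0$, the next one is the first time $t_1$ with $c_{t_0+1}+\dots+c_{t_1}\ge\theta$. We call $(t_0,t_1]$ a *period*. By Markov's inequality,
$$x_{t_0}(r_t,4\theta)>3/4\qquad\text{for }t_0<t<t_1.\tag{8}$$

*Centers.* We keep a list of centers, oldest first. Each center $c$ has a fixed location, a slot and an *offset* $o_c$. At a snapshot $t$ we add $\varepsilon s$ to all offsets, and delete the centers whose offset has reached $3s$.

We then append *fresh* centers with offset 0. They form a maximal set of points $u$ with $x_t(u,s/4)\ge1/4$ at pairwise distances above $s/2$. There are at most $4k$ of them. Two consecutive lists thus contain at most $4k(3/\varepsilon+1)\le N$ centers together. We give these centers distinct slots and identify each center with its slot.

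Let $\hat f_c$ be the flattening of $\bar d(c,\cdot)$ with respect to $x_t$, and put
$$\Lambda_t(u)=\mathrm{first}\big((\hat f_c(u)+o_c)_c\big).$$
By Lemma 3.7, this map has three properties:

* If $\Lambda_t(u)=c$, then $d(u,c)<3s$.
* If $x_t(u,s/4)\ge1/4$, then $\Lambda_t(u)\ne\bot$.
* It is constant on every ball of radius $\tau$ and $x_t$-mass at least $1/4$.

*Dominant points.* A concentrated mass that travels alone changes its center at every scale. To avoid paying for this, we let it take its name along.

Call a particle *steady* in a period if all its jumps in that period are shorter than $\lambda$. Let $J$ be the mass of the other particles. By (8) and Observation 2.2, any two positions of a steady particle during $[t_0,t_1]$ are within $(48k+2)\lambda\le\tau/16$ of each other.

A point $g$ is *dominant* if
$$x_{t_1}(g,\tau/8)\ge\max\Big\{\frac13,\ \frac23\,x_{t_1}(g,20s)\Big\}.$$
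If two dominant points are within $14s$ of each other, their balls of radius $\tau/8$ cannot be disjoint. So they are within $\tau/4$.

If $J\le1/40$, let $\Gamma$ be a maximal set of dominant points at pairwise distances above $14s$. Otherwise let $\Gamma=\emptyset$. The *core* $G_g$ of $g\in\Gamma$ consists of the steady particles that are within $\tau/2$ of $g$ at time $t_1$. It stays inside $B(g,\tau)$ during $[t_0,t_1]$, and
$$|G_g|\ge x_{t_1}(g,\tau/8)-J\ge\tfrac34\,x_{t_1}(g,\tau/8)\ge\tfrac14.\tag{9}$$
Hence $\Lambda_{t_0}$ and $\Lambda_{t_1}$ are both constant, and different from $\bot$, on $B(g,\tau)$.

Procedure 1 keeps a permutation $\pi$ of the slots, initially the identity, that translates centers into names. The initial names are given by its last line with $t=t_0=0$.

> **Procedure 1** update-names($t$)
>
> 1. Wake particles and put particles to sleep as in Section 3.2.1.
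> 2. **if** $c_{t_0+1}+\dots+c_t\ge\theta$ **then** {*take a snapshot*}
>    * update the list of centers, and compute $\Lambda_t$ and $\Gamma$;
>    * for each $g\in\Gamma$, exchange the values of $\pi$ at $\Lambda_{t_0}(g)$ and $\Lambda_t(g)$;
>    * set $t_0:=t$.
> 3. Give each awake particle $a$ the name $\pi(\Lambda_{t_0}(p_t(a)))$.

The exchanges involve disjoint sets of centers, because the points of $\Gamma$ are far apart.

An awake particle either has been awake and stationary since the last snapshot, or is at a point requested since then. In both cases its position $u$ has $x_{t_0}(u,s/4)>1/2$, using (8) in the second. So the particle receives a name, and the procedure defines a naming. The periods, the centers, the cores and the sleeping particles do not depend on the seed.

#### 3.2.5 The Cost of a Period

**Lemma 3.10.** *Apart from falling asleep and waking, the changes at scale $s$ during a period cost $O(\log k)\sum_{t_0<t\le t_1}\chi_t^s$ on average over the seeds. The corresponding bound holds for a final, unfinished period.*

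*Proof.* Write $\Lambda=\Lambda_{t_0}$ and $\Lambda'=\Lambda_{t_1}$. For a finished period, extend the list of $\Lambda$ by the fresh centers of time $t_1$, with offset 0 and flattened with respect to $x_{t_0}$. This changes only values that were $\bot$. Also keep the deleted centers in the list of $\Lambda'$, where their offsets prevent them from being selected. The two maps now use the same list.

*Steps before the snapshot.* A *crossing* is a jump at a time $t_0<t<t_1$ between two points with different values of $\Lambda$. By (8), no jump of length at most $\tau$ is a crossing. By Lemmas 3.7 and 3.9 and by (7), a jump of length $\ell>\tau$ is a crossing for at most a fraction
$$46\beta\min\{\ell,3s\}+\varepsilon=O(\log k)\min\{\ell,s\}/s$$
of the seeds. The last term of the budget therefore pays for all crossings. This covers every change before $t_1$, and also an unfinished period. By paying twice, we cover any change at time $t_1$ of a particle that has made a crossing.

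*The snapshot.* Say that particle $a$ *flips* if $\Lambda(p_{t_0}(a))\ne\Lambda'(p_{t_1}(a))$. The particles of a core all flip together, and the exchange preserves their name.

Let $Q$ be the set of particles outside the cores that are awake at times $t_1-1$ and $t_1$. Let $b_g$ be the mass of $Q$ within $6s$ of $g$ at time $t_1$. A particle of $Q$ without a crossing changes its name only if it flips, or if it is within $6s$ of a point $g$ whose core flips.

Let $\nu$ be the measure with density 1 on $Q$, density $b_g/|G_g|$ on $G_g$, and density 0 elsewhere. The cost that remains to be bounded is at most
$$s\cdot\nu\{a:a\text{ flips}\}.\tag{10}$$
By dominance and (9), we have $x_{t_1}(g,6s)\le2|G_g|$, so $b_g\le|G_g|$. Thus $\nu$ has density at most 1. It does not depend on the seed.

*The size of $\nu$.* For $t_0<t\le t_1$, let $\mu_t=x_t(r_t,\theta)$, and let $V_t$ be the set of particles within $s$ of $r_t$ at time $t$. We claim that
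$$\nu(\Omega)\le20U_t+40kJ,\tag{11}$$
$$\nu(V_t)\le2\,\omega_t(r_t)\mu_t+40kJ\qquad\text{if }\omega_t(r_t)\le1/10.\tag{12}$$
Both are trivial if $J>1/40$, so assume that $J\le1/40$.

Let $u$ be any point with $x_t(u,30s)\ge2/5$ and $\omega_t(u)\le1/10$. Then $\mu:=x_t(u,\theta)\ge4/11$. Since steady particles are displaced by at most $\tau/16$,
$$x_{t_1}(u,\tau/8)\ge\mu-J\ge\tfrac13,\qquad x_{t_1}(u,20s)\le1.1\mu+J\le\tfrac32(\mu-J).$$
So $u$ is dominant and lies within $\tau/4$ of some $g\in\Gamma$. All steady particles that are in $B(u,\theta)$ at time $t$ belong to $G_g$.

A steady particle of $Q$ is awake at time $t_1$. At time $t$ it therefore has mass at least $1/2-J\ge2/5$ within distance $30s$. It belongs to no core, so the growth at its position exceeds $1/10$. Hence $|Q|\le J+10U_t$. The balls $B(g,6s)$ are disjoint, so $\nu(\Omega)\le2|Q|$, and (11) follows.

For (12), take $u=r_t$ and the corresponding point $g$. Then
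$$b_g\le J+x_t(r_t,30s)-\mu_t=J+\omega_t(r_t)\mu_t.$$
The steady particles of $V_t$ are within $2s$ of $g$ at time $t_1$. Hence $\nu(V_t)\le J+2b_g$, which proves (12).

*The flips under the ideal distribution.* We pass from $\Lambda$ to $\Lambda'$ in stages, for the analysis only. Split every step of the period into moves, one for each source point. Within a step, put the moves of length at least $\theta$ first. Recompute all flattenings after each move, and change the offsets at the very end. A particle that flips must change its center in one of these stages.

Consider a move of mass $\alpha$ from $u$ to $r_t$, with $\ell=\bar d(u,r_t)$. By Properties 1 and 2 of Lemma 3.8, it affects three groups of particles.

* The moving particles. Each of their coordinates changes by at most $4\ell$.
* The other particles within $49k\rho$ of $u$. Their old and new vectors lie within $50k\rho\le1/\beta$ of $(\bar d(c,u)+o_c)_c$.
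* The other particles within $49k\rho$ of $r_t$, for which the same holds with $r_t$ in place of $u$.

By Lemma 3.9 and Property 1, the expected mass that changes its center is $O(\beta\alpha\ell)$. Its contribution to (10) is $O(\log k)\,\alpha\ell$. The budget covers this if $\ell\ge\theta$ or $\omega_t(r_t)>1/10$.

Now suppose that $\ell<\theta$ and $\omega_t(r_t)\le1/10$. The longer moves of step $t$ have already been made, so $B(r_t,\theta)$ has mass $\mu_t\ge1$. By Properties 2 and 3, only particles of $V_t$ are affected, and each coordinate changes by at most $4\alpha\ell/\mu_t$. By Lemma 3.9 and (12), the expected contribution to (10) is
$$O(\log k)\,\alpha\ell\,\frac{\nu(V_t)}{\mu_t}=O(\log k)\,\alpha\ell\,\big(\omega_t(r_t)+kJ\big).$$

The first term is covered by the budget. For the second, the jumps shorter than $\theta$ cost at most $2\theta$ in the whole period, since at most one unit of mass moves in its last step. So these terms sum to $O(\log k)\,k\theta J$, and
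$$k\theta J\le\lambda J\le\sum_{t_0<t\le t_1}\chi_t^s.\tag{13}$$

*Offsets and seeds.* The change of offsets alters the center of a given particle with probability at most $23\beta\varepsilon s$. By (7), replacing the ideal distribution with $\mathcal S$ adds at most $\varepsilon$ to the probability of a flip. This last error is incurred once per period, because (7) is applied only to the initial and final vectors.

Together these add $O(\log k)\,\varepsilon s\,\nu(\Omega)$ to the average of (10). The period has fractional cost at least $\theta$, and (11) holds for each of its steps. Hence
$$\varepsilon s\,\nu(\Omega)=\frac\theta k\,\nu(\Omega)\le20\sum_{t_0<t\le t_1}\frac{U_t}{k}\,c_t+40\,\theta J.$$
By the definition of the budget and (13), this is $O(\sum_t\chi_t^s)$. □

*Proof of Lemma 3.3.* For each seed, run Procedure 1 at every scale. Sum Lemma 3.10 over all periods and scales, and apply Lemma 2.1. Together with Lemma 3.6, this bounds the average cost of the $|\mathcal S|=k^{O(1)}$ namings by $O(\log^3k)\,\mathrm{cost}(x)$. This also completes the proof of Theorem 1.1. □
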